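# THE NUMBER OF INTEGER VARIABLES IN A LINEARIZATION OF THE QUADRATIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

This paper determines, to within an additive term $n^{o(1)}$, how many integer variables are needed to write the quadratic assignment problem as a mixed-integer linear program of polynomial size whose constraints do not depend on the costs. Standard devices give a program with $\lceil\log_2 n!\rceil$ integer variables. It is proved that every such program needs $\log_2 n!-n^{o(1)}$ of them. The bound holds even if the integer variables are unbounded, $2^{n^{o(1)}}$ inequalities are allowed, and feasible solutions need not correspond to assignments. It already holds for Koopmans-Beckmann problems with one fixed distance matrix. Extensions to maximum cut and to assignment problems of higher degree are given.

## 1. Introduction

An instance of the *quadratic assignment problem* is an array of real costs $c_{ijpq}$, with indices from 1 to $n\ge2$. One seeks a permutation matrix $X=\|x_{ij}\|$ that minimizes

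$$\sum_{ijpq}c_{ijpq}x_{ij}x_{pq}.\tag{1}$$

We identify $X$ with the permutation $\pi$ for which $x_{i\pi(i)}=1$, and write $f(\pi)$ for (1).

Lawler [11] proved this problem equivalent to a linear program in $n^4+n^2$ zero-one variables, with the costs appearing only in the objective. The program of Adams and Johnson [1] needs only $n^2$ integer variables. Logarithmic encodings such as those of Vielma and Nemhauser [18] reduce the number to $O(n\log n)$. The question here is how far the reduction can go.

A *linearization* of a class of cost functions consists of:

(a) a system of $r$ linear inequalities and any number of linear equations in a real vector $w$, of which $k$ coordinates, denoted $z(w)$, are required to be integers;

(b) a feasible solution $w_\pi$ for each permutation $\pi$;

(c) for each $f$ in the class, an affine objective $\varphi_f$ such that $\varphi_f(w_\pi)=f(\pi)$ for all $\pi$, and

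$$\varphi_f(w)\ge\min_\pi f(\pi)\qquad\text{for all feasible }w.\tag{2}$$

This is the model of Schade, Sinha and Weltge [16]. The coefficients are arbitrary real numbers, and the integer variables need not be bounded. Items (a) and (b) may not depend on $f$. Some such restriction is necessary, since otherwise an optimal assignment could be written into the constraints. It does exclude programs with costs in their constraints, such as that of Kaufman and Broeckx [10].

If the $w_\pi$ are distinct and are the only feasible solutions, as in Lawler's theorem, then $2^k\ge n!$. Otherwise two of them would have integer parts that agree modulo 2, and their midpoint would be feasible. This is the midpoint argument of Lubin, Vielma and Zadik [12]. It gives no bound for general linearizations, because a feasible midpoint does not violate (2).

For general linearizations, the strongest earlier bound known to the author is due to Cevallos, Weltge and Zenklusen [4], who built on Hildebrand, Weismantel and Zenklusen [9]. Their theorem for the traveling salesman problem, a special case of (1), gives $k=\Omega(n/\log n)$ when $r\le2^{cn}$, for a constant $c>0$. For the case $k=0$, see Aurora and Tiwary [2].

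The main result of this paper is that, when $r$ is polynomial in $n$,

$$k\ \ge\ \log n!-2^{O(\sqrt{\log n\,\log\log n})}.$$

Thus a gap of a factor $\log^2n$ is replaced by an additive gap smaller than every fixed power of $n$.

Section 2 gives the upper bound. Section 3 states the lower bound, and Sections 4 and 5 prove it. Section 6 treats other problems.

Logarithms and entropies are to base 2. For matrices, $A\cdot B=\sum a_{ij}b_{ij}$ and $|A|=(A\cdot A)^{1/2}$, and likewise for vectors.

## 2. An Equivalent Program with Few Integer Variables

Put $K=\lceil\log n!\rceil$. The following construction combines two known devices: the simulation of circuits by linear constraints [17, 19], and disjunctive programming [3].

**Theorem 1:** For each integer $g$ with $0\le g\le K$, the class of all cost functions (1) has a linearization with $K-g$ zero-one variables and $O(2^gn^4)$ inequalities. For $g=0$, its feasible solutions correspond one-to-one with the assignments.

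*Proof:* Read $K$ input bits as an integer $\zeta$. Divide successively by $2,3,\dots,n$, obtaining remainders $e_2,\dots,e_n$. The last quotient is zero exactly when $\zeta<n!$. Starting from the identity matrix, exchange rows $i$ and $e_i+1$ for $i=2,\dots,n$. This maps the integers $0\le\zeta<n!$ bijectively onto the permutation matrices.

Each division takes $O(K\log n)$ AND and NOT gates, and each exchange takes $O(n^2)$. Another $n^4$ gates produce $y_{ijpq}=x_{ij}x_{pq}$.

Introduce a variable for each input and each gate. Confine the inputs to $[0,1]$. For a NOT gate write $\gamma=1-\alpha$, and for an AND gate write

$$\gamma\ge0,\qquad\gamma\le\alpha,\qquad\gamma\le\beta,\qquad\gamma\ge\alpha+\beta-1.$$

Set the bits of the last quotient to zero. These constraints define a polytope in which integral inputs force every gate to its correct value. With the objective $\sum c_{ijpq}y_{ijpq}$, this settles the case $g=0$.

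In general, fix the last $g$ inputs in all $2^g$ ways. By Balas's theorem [3], the convex hull of the resulting polytopes is a projection of a polyhedron with $O(2^gn^4)$ inequalities. Require the first $K-g$ inputs to be integers. An average of numbers in $[0,1]$ is 0 or 1 only if all of them have that value. Hence every feasible solution projects to a convex combination of points with integral inputs, and (2) follows. Q.E.D.

## 3. A Koopmans-Beckmann Problem on a Line

Let $n$ plants be assigned to the points $1,\dots,n$ of a line, with unit transportation costs $d_{jq}=(j-q)^2$. A *line problem* is a cost function

$$f(\pi)=\sum_{i<p}t_{ip}\,(\pi(i)-\pi(p))^2,\qquad t_{ip}\ge0.$$

Only the flows $t_{ip}$ vary. Throughout the paper, put

$$\lambda=\lceil\log(2n(r+1))\rceil\ge2,\qquad E(n,r)=2^{24}\lambda^5\,2^{9\sqrt{\log n\,\log\lambda}}.$$

**Theorem 2:** Every linearization of the line problems with $r$ inequalities and $k$ integer variables satisfies

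$$k\ge\log n!-E(n,r).$$

This remains true if the right side of (2) is multiplied by $1-n^{-23}$.

A linearization of all cost functions (1) is in particular one of the line problems. If $\log r\le n^{o(1)}$, then $\log\lambda=o(\log n)$, and so $E(n,r)=n^{o(1)}$. Theorems 1 and 2 therefore give the following.

**Corollary:** Let $g(n)$ be integers with $0\le g(n)\le K$. The quadratic assignment problem has linearizations with at most $2^{n^{o(1)}}$ inequalities and at most $K-g(n)$ integer variables if and only if $g(n)\le n^{o(1)}$.

Theorem 2 will be deduced from a statement about arbitrary sets of integer vectors. Let $S$ be a nonempty subset of $\{-n,\dots,n\}^n$. A *square model* of $S$ consists of a system as in (a), a feasible solution $w_x$ for each $x\in S$, and an affine function $\varphi_a$ for each $a\in\mathbb R^n$ with $|a|^2\le n$. It is required that

$$\varphi_a(w_x)=(a\cdot x)^2\quad(x\in S),\qquad\varphi_a(w)\ge-n^{-17}\quad(w\text{ feasible}).\tag{3}$$

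**Theorem 3:** Every square model of $S$ with $r$ inequalities and $k$ integer variables satisfies $k\ge\log|S|-E(n,r)$.

*Proof of Theorem 2 from Theorem 3:* Represent $\pi$ by the vector $x$ with $x_i=\pi(i)-\pi(n)$. These $n!$ vectors are distinct; let $S$ be their set.

Given $a$ with $|a|^2\le n$, put $b_i=a_i$ for $i<n$ and $b_n=-\sum_{i<n}a_i$. Then $\sum b_i=0$, $|b_i|\le n$, and $a\cdot x=\sum b_i\pi(i)$. Since $\sum b_i=0$, expansion gives

$$\sum_{i<p}b_ib_p(\pi(i)-\pi(p))^2=-(a\cdot x)^2.$$

The nonnegative flows $t_{ip}=n^2-b_ib_p$ therefore yield

$$f(\pi)=f_0+(a\cdot x)^2,\qquad f_0=n^2\sum_{j<q}(j-q)^2\le n^6.$$

At feasible points, $\varphi_f\ge(1-n^{-23})f_0\ge f_0-n^{-17}$. Hence $\varphi_a=\varphi_f-f_0$ satisfies (3). Q.E.D.

The proof of Theorem 3 studies short convex combinations of the $w_x$ that are themselves feasible. Section 4 shows that few members of $S$ can occur in such combinations once $z$ is prescribed modulo a suitable power of two. Section 5 shows that this is impossible if $|S|$ is much larger than $2^k$.

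## 4. Solutions in One Residue Class

Fix a square model. Let $\sigma_1(w),\dots,\sigma_r(w)$ be the slacks of its inequalities, and put $\sigma_0=1$. The first lemma is a version of Yannakakis's factorization [19] in which the integer variables need only agree modulo $Q$.

**Lemma 1:** Let $W$ be a finite nonempty set of feasible solutions whose vectors $z(w)$ are congruent modulo an integer $Q\ge2(r+2)$. Let $\varphi$ be affine, nonnegative at all feasible solutions, and at most $F$ on $W$. Then there are $v_0,\dots,v_r\ge0$ such that

$$\varphi(w)+\frac{2(r+2)F}{Q}=\sum_{j=0}^rv_j\sigma_j(w)\qquad(w\in W).$$

*Proof:* Put $b=r+2$. Let $c_w$ be real numbers with $\sum_wc_w\sigma_j(w)\ge0$ for $j=0,\dots,r$. By Farkas's lemma, it suffices to show that $\sum_wc_w(\varphi(w)+2bF/Q)\ge0$.

Increasing one $c_w$ preserves the hypotheses. By continuity and scaling, we may thus assume $\sum c_w=1$. The vectors $(\sigma_0(w),\dots,\sigma_r(w),\varphi(w))$ lie in $\mathbb R^b$, so we may also assume that at most $b$ of the $c_w$ are nonzero.

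Round each $(Q-b)c_w$ up to an integer. The sum is at most $Q$; increase one of these integers until the sum equals $Q$. This gives integers

$$m_w=(Q-b)c_w+e_w,\qquad e_w\ge0,\qquad\sum e_w=b.$$

The point $w^*=Q^{-1}\sum m_ww$ is an affine combination of $W$, so it satisfies the equations of the model. Its slacks are nonnegative, by the hypothesis on $c$ and because $e_w\ge0$. Finally, $z(w^*)$ is integral, because the $z(w)$ are congruent modulo $Q$ and $\sum m_w=Q$. Hence $w^*$ is feasible, and

$$0\le Q\varphi(w^*)\le(Q-b)\sum c_w\varphi(w)+bF.$$

Since $Q-b\ge Q/2$, the required inequality follows. Q.E.D.

From now on, let

$$s=21\lambda,\qquad L=8000\lambda^4.$$

A *mixture of level $l$* is a list $P$ of $2^l$ entries $x^{(i)}\in S$, repetitions allowed, with weights $\omega_i$ of sum 1, formed by the following rules. Write $w(P)=\sum\omega_iw_{x^{(i)}}$ and $z(P)=z(w(P))$.

- A mixture of level 0 is a single entry of weight 1.
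- Let $P,P'$ be mixtures of level $l$. Let $\theta\in[1/4,3/4]$ be a multiple of $2^{-s}$ for which $(1-\theta)z(P)+\theta z(P')$ is integral. List $P$ and then $P'$, multiplying their weights by $1-\theta$ and $\theta$ respectively. The result is a mixture of level $l+1$, denoted $(1-\theta)P+\theta P'$.

There are finitely many mixtures of each level. Every $w(P)$ is feasible, and all weights at level $l$ are at least $4^{-l}$. Let $R_j(P)$ denote the vector $z(P)$ modulo $2^j$.

For the rest of this section, fix a level $l\le6\log n$ and put $T=2^l$. Let $\mathcal C$ be a nonempty set of mixtures of level $l$ with a common value of $R_s$. For a linear subspace $U$ of $\mathbb R^n$, define

$$\tau_U(P)=\sum_i\omega_i\operatorname{dist}(x^{(i)},U)^2.$$

We use Bonami's inequality in the following form [13, Theorem 9.21]. If $B$ is a polynomial of degree at most two in independent uniform signs, then $\|B\|_\lambda\le(\lambda-1)\|B\|_2$, where $\|B\|_\lambda=(\mathbb E|B|^\lambda)^{1/\lambda}$.¹

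**Lemma 2:** Every subspace $U$ has a family of at most $2^{400\lambda^3T}$ *successors*, each a subspace of dimension at most $\dim U+T$, with the following property. If $P\in\mathcal C$ and $\tau_U(P)\ge n^{-16}$, then some successor $U'$ satisfies $\tau_{U'}(P)\le\tau_U(P)/2$.

*Proof:* Let $\Pi$ be the orthogonal projection onto $U^\perp$. For $P\in\mathcal C$, put

$$M(P)=\sum_i\omega_i(\Pi x^{(i)})(\Pi x^{(i)})^{\mathsf T}.$$

This matrix is positive semidefinite, has rank at most $T$, and has trace $\tau_U(P)\le n^3$. For $\varepsilon\in\{-1,1\}^n$, condition (3) gives

$$\varphi_{\Pi\varepsilon}(w(P))=\varepsilon^{\mathsf T}M(P)\varepsilon\le n\,\tau_U(P).$$

Apply Lemma 1 to $\varphi_{\Pi\varepsilon}+n^{-17}$, with $Q=2^s$ and $F=2n^4$. Here $2(r+2)F/Q\le n^{-17}$. Put $\delta=n^{-16}\ge2n^{-17}$. After increasing $v_0$ if necessary, we obtain $v_j(\varepsilon)\ge0$ with

$$\varepsilon^{\mathsf T}M(P)\varepsilon+\delta=\sum_{j=0}^rv_j(\varepsilon)\,\sigma_j(w(P))\qquad(P\in\mathcal C).\tag{4}$$

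Take $\varepsilon$ uniformly at random, and define

$$A_j=\tfrac12\,\mathbb E\,[v_j(\varepsilon)(\varepsilon\varepsilon^{\mathsf T}-I)].$$

These matrices are symmetric, have zero diagonal, and do not depend on $P$. We have

$$|A_j|^2=\tfrac12\,\mathbb E[v_j(\varepsilon)\,\varepsilon^{\mathsf T}A_j\varepsilon],\qquad\mathbb E(\varepsilon^{\mathsf T}A_j\varepsilon)^2=2|A_j|^2.$$

With $\lambda'=\lambda/(\lambda-1)$, the inequalities of Hölder and Bonami give $|A_j|\le\lambda\|v_j\|_{\lambda'}$.

Now fix $P\in\mathcal C$ with $\tau=\tau_U(P)\ge\delta$, and abbreviate $M=M(P)$ and $\sigma_j=\sigma_j(w(P))$. Multiplying (4) by $\frac12(\varepsilon\varepsilon^{\mathsf T}-I)$ and averaging shows that $\sum_j\sigma_jA_j$ is the off-diagonal part of $M$.

By (4), each function $\sigma_jv_j$ lies between 0 and $n(\tau+\delta)$, and the means $\mu_j$ of these functions have sum $\tau+\delta$. Therefore

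$$\begin{aligned}\sum_j\sigma_j|A_j|&\le\lambda\,[n(\tau+\delta)]^{1/\lambda}\sum_j\mu_j^{1-1/\lambda}\\&\le\lambda\,[n(r+1)]^{1/\lambda}(\tau+\delta)\ \le\ 4\lambda\tau,\end{aligned}\tag{5}$$

where the second step uses concavity.

Let $\mathcal D$ consist of the zero matrix, the $n$ diagonal matrices with a single nonzero entry 1, and the matrices $A_j/|A_j|$ for $A_j\ne0$. It has at most $r+n+2\le2^\lambda$ members, each of norm at most 1. The diagonal of $M$ is nonnegative and has sum $\tau$. Together with (5), this shows that $M/\tau$ lies in the convex hull of $5\lambda\mathcal D$.

Thus $M/\tau$ is the expectation of a random member of $5\lambda\mathcal D$. The average of $400\lambda^2T$ independent samples has mean square error at most $1/(16T)$. Hence some such average $G$ satisfies

$$|G-M/\tau|\le\frac1{4\sqrt T}.\tag{6}$$

There are at most $2^{400\lambda^3T}$ possible averages, and the set of them does not depend on $P$. For each possible $G$, choose an orthogonal projection $\Pi_G$ of rank at most $T$ that maximizes $\Pi_G\cdot G$. The successors of $U$ are the subspaces $U+\operatorname{range}\Pi_G$.

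Let $G$ satisfy (6), and let $\Pi_M$ project orthogonally onto the range of $M$. Both $\Pi_G$ and $\Pi_M$ have norm at most $\sqrt T$, so

$$\Pi_G\cdot M/\tau\ \ge\ \Pi_G\cdot G-\tfrac14\ \ge\ \Pi_M\cdot G-\tfrac14\ \ge\ \Pi_M\cdot M/\tau-\tfrac12\ =\ \tfrac12.$$

For the corresponding successor $U'$ and every $x$,

$$\operatorname{dist}(x,U')^2\le|\Pi x-\Pi_G\Pi x|^2=|\Pi x|^2-|\Pi_G\Pi x|^2.$$

Averaging over the entries of $P$ with their weights gives $\tau_{U'}(P)\le\tau-\Pi_G\cdot M\le\tau/2$. Q.E.D.

**Lemma 3:** At most $2^{LT}$ members of $S$ occur as entries of mixtures in $\mathcal C$.

*Proof:* Start from $U=\{0\}$ and take successors at most $19\lambda$ times. At most $2\cdot2^{7600\lambda^4T}$ subspaces are reached, each of dimension at most $19\lambda T$.

Let $P\in\mathcal C$. Initially $\tau_U(P)\le n^3$, and $2^{19\lambda}>n^{19}$. By Lemma 2, one of the subspaces reached satisfies $\tau_U(P)<n^{-16}$. All weights of $P$ are at least $4^{-l}\ge n^{-12}$. Hence every entry of $P$ is at distance less than $n^{-2}\le1/4$ from this subspace.

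Distinct members of $S$ at distance less than $1/4$ from $U$ have projections onto $U$ that are more than $1/2$ apart. The projections lie in a ball of radius $n^{3/2}$. Comparing volumes, their number is at most

$$(4n^{3/2}+1)^{\dim U}\le2^{3\lambda\cdot19\lambda T}.$$

Finally, $1+7600\lambda^4T+57\lambda^2T\le LT$. Q.E.D.

¹ Fourier analysis of nonnegative factors was used by Chan, Lee, Raghavendra and Steurer [5]. Pelleriti and Pokutta [14] recently applied hypercontractivity to such factors. The sampling step leading to (6) is Maurey's method [15].

## 5. Proof of the Lower Bound

Lemma 3 at level 0 gives only $\log|S|\le sk+L$, since each of the $s$ binary digits of $z$ may carry $k$ bits. The factor $s$ is removed by the following observation. If a higher digit carries much information, it can be made to appear as the parity of a longer mixture. That parity then reveals correspondingly less about the first entry of the mixture.²

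Put $\Delta=\log|S|-k$. We may assume $\Delta\ge0$. The first entry of a mixture $P$ is its *head*, written $x(P)$. A random mixture is *balanced* if its head is uniformly distributed on $S$. With $H$ denoting Shannon entropy, define

$$h(l)=\max H(x(P)\mid R_1(P)),$$

where the maximum is over balanced random mixtures of level $l$. Such mixtures exist, since a mixture can be combined with itself. The maximum is attained by compactness.

Because $R_1$ takes at most $2^k$ values,

$$h(0)\ge\Delta,\qquad h(l)\le\log|S|.\tag{7}$$

Also, every balanced $P$ of level $l$ satisfies

$$H(R_1(P)\mid x(P))=H(R_1(P))+H(x(P)\mid R_1(P))-\log|S|\le h(l).\tag{8}$$

A *copy of $P$ over $R_j$* is a random mixture $P'$ with $R_j(P')=R_j(P)$ such that, given this common value, $P$ and $P'$ are independent and identically distributed.

**Lemma 4:** Every balanced $P$ of level $l$ satisfies $H(R_s(P))\le k+s\,h(l+1)$.

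*Proof:* Let $1\le j<s$, and let $P'$ be a copy of $P$ over $R_j$. Take $\theta=1/2$ if $j=1$, and $\theta=1/2+2^{-j}$ otherwise. In both cases $2^j\theta$ is odd. The combination $P''=(1-\theta)P+\theta P'$ has

$$z(P'')=z(P)+2^j\theta\cdot\frac{z(P')-z(P)}{2^j},$$

which is integral. So $P''$ is a balanced mixture of level $l+1$, with the same head as $P$.

Given $P$, the parity of $z(P'')$ determines the parity of $(z(P')-z(P))/2^j$, and hence determines $R_{j+1}(P')$. By conditional independence and (8),

$$\begin{aligned}H(R_{j+1}(P')\mid R_j(P'))&=H(R_{j+1}(P')\mid P)\\&\le H(R_1(P'')\mid P)\\&\le H(R_1(P'')\mid x(P''))\le h(l+1).\end{aligned}$$

Since $P'$ is distributed as $P$, the left side equals $H(R_{j+1}(P))-H(R_j(P))$. Sum over $j$ and use $H(R_1(P))\le k$. Q.E.D.

**Lemma 5:** If $l\ge0$ and $m\ge1$ are integers with $l+m\le6\log n$, then

$$2^{m-1}h(l)\le s\,h(l+m+1)+L\,2^{l+2m}.\tag{9}$$

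*Proof:* Let $P_0$ attain $h(l)$, and let $Y_0$ be its head. Given $P_i$ and a list $Y_i$ of entries in fixed positions of $P_i$, take a copy $P_i'$ over $R_1$, with corresponding list $Y_i'$. Put

$$P_{i+1}=\tfrac12P_i+\tfrac12P_i',\qquad Y_{i+1}=(Y_i,Y_i').$$

Then $P_i$ is balanced of level $l+i$, and $Y_i$ consists of $2^i$ of its entries. By conditional independence,

$$H(Y_{i+1})\ge H(Y_i)+H(Y_i'\mid Y_i,R_1(P_i))=H(Y_i)+H(Y_i\mid R_1(P_i)).$$

For $i=0$, this gives $H(Y_1)\ge\log|S|+h(l)\ge k+h(l)$. For $i\ge1$, it gives $H(Y_{i+1})-k\ge2(H(Y_i)-k)$. Therefore

$$H(Y_m)\ge k+2^{m-1}h(l).$$

On the other hand, once $R_s(P_m)$ is given, Lemma 3 leaves at most $2^{L2^{l+m}}$ possibilities for each of the $2^m$ members of $Y_m$. Using Lemma 4,

$$H(Y_m)\le H(R_s(P_m))+L\,2^{l+2m}\le k+s\,h(l+m+1)+L\,2^{l+2m}.$$

The terms $k$ cancel, leaving (9). Q.E.D.

*Proof of Theorem 3:* Put

$$\kappa=2\log n,\qquad b=\log(8s),\qquad u=\lceil\sqrt{\kappa/b}\,\rceil,\qquad m=\lceil\kappa/u\rceil.$$

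Since $\kappa\ge2$ and $b\ge1$, we have $1\le u\le\kappa$. Hence

$$\kappa\le u(m+1)\le\kappa+2u\le6\log n.$$

For $i=0,\dots,u$, let $l_i=i(m+1)$ and $\rho_i=h(l_i)/2^{l_i}$. For $i<u$, apply (9) with $l=l_i$ and divide by $2^{l_i+m+1}$. The result is

$$\rho_i/4\le s\rho_{i+1}+L\,2^{m-1}.$$

Thus $\rho_i\ge4L2^m$ implies $\rho_{i+1}\ge\rho_i/(8s)$.

Suppose that $\Delta\ge4L2^m(8s)^u$. Since $\rho_0\ge\Delta$, induction gives $\rho_i\ge4L2^m(8s)^{u-i}$ for all $i\le u$. In particular,

$$h(l_u)\ge4\cdot2^\kappa=4n^2>n\log(2n+1)\ge\log|S|,$$

contrary to (7). It follows that $\Delta<4L\,2^{m+ub}$.

Now $m\le\sqrt{\kappa b}+1$ and $ub\le\sqrt{\kappa b}+b$. Also $2^b=168\lambda\le\lambda^9$. Therefore

$$\Delta<8\cdot8000\lambda^4\cdot168\lambda\cdot2^{2\sqrt{18\log n\,\log\lambda}}\le E(n,r).$$

Q.E.D.

² Repeated averaging of lattice points of equal parity is a classical device; see Harborth [8]. Green, Manners and Tao [7] use the entropy of integer vectors modulo 2 to study sumsets. Conditionally independent copies are a standard tool in that subject; see, for example, [6].

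## 6. Cubic, Quartic and Other Problems

An assignment problem of fixed degree $d\ge2$ contains the quadratic problem, since $x_{pq}^2=x_{pq}$. Theorem 2 therefore applies to it. The circuit of Section 2 can compute all products of degree $d$ with $O(n^{2d})$ gates. Hence the least number of integer variables in a linearization of polynomial size is again within $n^{o(1)}$ of $\log n!$.

Theorem 3 makes no use of permutations. For any nonempty $S\subseteq\{0,1\}^n$, a linearization of all quadratic cost functions on $S$ is a square model. It therefore has at least $\log|S|-E(n,r)$ integer variables.

For the maximum cut problem on the complete graph with arbitrary real weights, take $S=\{x\in\{-1,1\}^n:x_n=1\}$. Here

$$(a\cdot x)^2=\Big(\sum_ia_i\Big)^2-4\sum_{i<p,\ x_i\ne x_p}a_ia_p$$

is an affine function of the cut. Thus every linearization with at most $2^{n^{o(1)}}$ inequalities has $n-n^{o(1)}$ integer variables or more, while the usual one needs only $n-1$. In this range of sizes, this sharpens the bound $\Omega(n/\log n)$ of [4].

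The results are asymptotic, and the constants are too large to matter for problems of practical size. They also give nothing when $r$ is exponential in $n$, whereas the bound of [4] persists up to $r=2^{cn}$. Theorem 1 shows that a program of polynomial size can use $C\log n$ fewer integer variables than $\log n!$, for any fixed $C$. Whether such a program can save more than a constant multiple of $\log n$ is not settled here.
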